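\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Secure state estimation of Lipschitz nonlinear systems under\\ sensor attacks: exact conditions and one observer at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state estimation for continuous-time nonlinear systems of dimension $n$ in which a fixed, unknown set of at most $M$ of the $N$ sensors is corrupted arbitrarily. Chong, Sandberg and Hespanha gave a sufficient condition for convergence, and an algorithm that runs $\binom{N}{M}+\binom{N}{2M}$ observers in parallel. We show that an estimator whose error is input-to-state stable with respect to noise and disturbances, uniformly in the attack, exists if and only if the system is detectable from every $N-2M$ sensors. Suppose that the system satisfies a global Lipschitz condition, or evolves in a known ball with inputs in a known compact set. Then a finite-dimensional such estimator exists if and only if, in addition, every $N-M$ sensors admit a finite-dimensional robust observer. In that case it suffices to run one observer at a time, with $n+N+2$ further real states. The earlier condition implies ours in the bounded case, and in the global case when its observers are exponential with linear gains. A scalar example shows that it is not necessary. With one observer, our bounds on the transient and on the noise gain grow with the number of candidate sensor sets, but the ultimate error bound does not when a noise bound is known.
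\end{abstract}

\section{Introduction}\label{sec:intro}

A monitoring system that collects measurements over a network has to work even when some of them are forged. Two questions arise: how much sensor redundancy is needed to recover the state, and how large the estimator has to be.

For linear systems with $M$ attacked sensors out of $N$, the required redundancy is observability from every $N-2M$ sensors \cite{fawzi,chong15}, or detectability if one asks for a stable estimator \cite{nakahira}. The bank of observers in \cite{chong15} can be replaced by a switched observer \cite{an}, and the list of candidate sensor sets can be shortened by a set cover \cite{lu}.

For nonlinear systems, the argument behind the number $2M$ still characterizes exact reconstruction without noise \cite{mishra}. Stable estimators have been obtained under sufficient conditions. Chong, Sandberg and Hespanha \cite{csh} assume a robust full-order observer for every set of at least $N-2M$ sensors, and compare the estimates of $\binom{N}{M}+\binom{N}{2M}$ of them. They prove no converse, and they leave the reduction of the bank to future work. The same bank is used in \cite{yang} for discrete-time systems with noise, and recently in \cite{gootzen} for sampled Lur'e systems. The schemes in \cite{kim19,kim23} need only $N$ high-gain observers, followed by a search over sensor sets. They rely on a uniformly observable normal form for each sensor and on a known compact state set.

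In this paper, we answer both questions without a normal form. We call an estimator secure if its error is input-to-state stable (ISS) with respect to noise and disturbances, with bounds that do not depend on the attack. The set of attacked sensors is unknown but fixed.

Section~\ref{sec:result} shows that a secure estimator exists exactly when every set of $N-2M$ sensors is detectable. For systems that satisfy a global Lipschitz condition, or whose state and input lie in a known ball and a known compact set, it also characterizes the existence of a finite-dimensional one. Observers are then required only for sets of $N-M$ sensors. The condition of \cite{csh} implies ours in the bounded case, and in the global case if its bounds are exponential. The converse fails.

Section~\ref{sec:algo} gives, for the same systems, an algorithm that runs one observer at a time. Apart from this observer, it uses a copy of the model, one scalar per sensor, a threshold and a clock. It needs no bound on the initial error or on the noise, although it does need bounds on the detectability and observer gains. Our bounds on its transient and noise gain grow with the number of candidate sensor sets. We show that this growth disappears if the candidates are run in parallel.

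Sections~\ref{sec:case} and \ref{sec:app} specialize the algorithm to the class of systems and the power network studied in \cite{csh}. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}
\begin{itemize}
\item We write $p\vee q=\max\{p,q\}$, also pointwise for functions, and $\#(\cJ)$ for the cardinality of $\cJ$.
\item The Euclidean norm is $|\cdot|$. For a vector $z_\cJ=(z_i)_{i\in\cJ}$ indexed by sensors, we use $|z_\cJ|=\max_{i\in\cJ}|z_i|$, which is $0$ if $\cJ$ is empty.
\item Signals are measurable and locally bounded. The essential supremum of $|z|$ on $[s,t]$ is $\|z\|_{[s,t]}$, and $\|z\|_t=\|z\|_{[0,t]}$.
\item The map $\sat_\theta$ is the projection onto the closed ball of radius $\theta\ge0$ about the origin.
\item The classes $\Kinf$ and $\KL$ are the usual ones. A pair $(\beta,\gamma)\in\KL\times\Kinf$ is \emph{exponential} if $\beta(r,t)=cre^{-\lambda t}$ and $\gamma(r)=cr$ for some $c,\lambda>0$.
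\item A \emph{contraction} is a function $\varphi\in\Kinf$ with $\varphi(r)<r$ for $r>0$. Its iterates satisfy $\varphi^k(r)\to0$ and $\varphi^{-k}(r)\to\infty$ as $k\to\infty$, for each $r>0$.
\item For each $\beta\in\KL$ there are $\alpha_1,\alpha_2\in\Kinf$ with $\beta(r,t)\le\alpha_1(\alpha_2(r)e^{-t})$ for all $r,t\ge0$ \cite[Prop.~7]{sontag98}.
\end{itemize}

\section{Problem statement}\label{sec:prob}
Let $0\le M<N$, and consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=f(x,w)+d,\\
y_i&=h_i(x,w)+v_i+a_i,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
Here $x\in\R^n$ is the state, $w$ is a measured input, $d$ is a disturbance, and $v_i$ and $a_i$ are the noise and the attack on the output $y_i\in\R^{n_i}$. The maps $f$ and $h_i$ are locally Lipschitz. A \emph{trajectory} is a triple $(x,w,d)$ that solves the first equation on an interval starting at $0$, with $x$ and $w$ taking values in known sets $\cX$ and $\cW$. The model of \cite{csh} is the case $\cX=\R^n$, $d=0$, $v=0$.

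\begin{assum}\label{as:attack}
There is an unknown set $\cI$ with $\#(\cI)\le M$ such that $a_i\equiv0$ for all $i\notin\cI$. \hfill$\Box$
\end{assum}

Sensors outside $\cI$, and sets of such sensors, are called \emph{attack-free}. An \emph{estimator} is a rule that computes $\hat x(t)$ from an initial guess $\hat x_0\in\R^n$ and the data $(y,w)$ on $[0,t]$.

\begin{defn}\label{def:secure}
An estimator is \emph{secure} if there is a pair $(\beta,\gamma)\in\KL\times\Kinf$ such that
\begin{equation}\label{eq:iss}
|x(t)-\hat x(t)|\le\beta(|x(0)-\hat x_0|,t)\vee\gamma(\|d\|_t\vee\|v\|_t)
\end{equation}
for all trajectories, all $\hat x_0$, $v$ and $t$, and all attacks satisfying Assumption~\ref{as:attack}. System \eqref{eq:sys} is \emph{observable under $M$ attacks} if it has a secure estimator. An \emph{observer for} a set $\cS$ of sensors is an estimator that reads only $(y_\cS,w)$ and satisfies \eqref{eq:iss} when $a_\cS=0$. \hfill$\Box$
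\end{defn}

This is the meaning of observability under $M$ attacks in the abstract and in Theorem~2 of \cite{csh}, with noise added. Definition~1 of \cite{csh} uses time-uniform bounds on output differences instead. We do not adopt it, because it excludes the system $\dot x=x$, $y_i=x+a_i$. Note that the output of an observer stays defined and locally bounded under attack, since $v$ is arbitrary in \eqref{eq:iss}.

An estimator has \emph{order} $\nu$ if it can be implemented with at most $\nu$ real states and one state with finitely many values. The states may be reset at isolated times. Between resets, each real state obeys a differential equation or records the running supremum of a signal, and the output is measurable in time.

We use a variant of the incremental detectability of Sontag and Wang \cite{sontagwang}.

\begin{defn}\label{def:det}
A set $\cP$ of sensors is \emph{detectable} if there is a pair $(\beta,\gamma)\in\KL\times\Kinf$ such that any two trajectories $(x,w,d)$ and $(\bar x,w,\bar d)$ satisfy
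\begin{equation}\label{eq:det}
|x(t)-\bar x(t)|\le\beta(|x(0)-\bar x(0)|,t)\vee\gamma(z),
\end{equation}
where $z=\|d\|_t\vee\|\bar d\|_t\vee\|h_\cP(x,w)-h_\cP(\bar x,w)\|_t$. \hfill$\Box$
\end{defn}

Our finite-order constructions need the following assumption.

\begin{assum}\label{as:reg}
One of the following holds.
\begin{enumerate}[(a)]
\item $\cX=\R^n$, and there is $L\ge1$ such that, for all $x,\bar x\in\R^n$, $w\in\cW$ and $i$,
\begin{equation}\label{eq:lip}
\begin{aligned}
(x-\bar x)^T(f(x,w)-f(\bar x,w))&\le L|x-\bar x|^2,\\
|h_i(x,w)-h_i(\bar x,w)|&\le L|x-\bar x|.
\end{aligned}
\end{equation}
\item $\cX$ is the closed ball of radius $R>0$ about the origin, and $\cW$ is compact. \hfill$\Box$
\end{enumerate}
\end{assum}

In case (b) we replace $f(x,w)$ and $h_i(x,w)$ by $f(\sat_Rx,w)$ and $h_i(\sat_Rx,w)$, which changes no trajectory. These maps are globally Lipschitz in $x$ with some constant $L\ge1$, so \eqref{eq:lip} holds in both cases.

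\section{A necessary and sufficient condition for observability under $M$ attacks}\label{sec:result}
Consider the following two conditions.
\begin{itemize}
\item[(D)] Every set of $(N-2M)\vee0$ sensors is detectable.
\item[(O$_\nu$)] Every set of $N-M$ sensors has an observer of order $\nu$.
\end{itemize}

\begin{thm}\label{thm:main}
The following hold for system \eqref{eq:sys}.
\begin{enumerate}[(i)]
\item The system is observable under $M$ attacks if and only if (D) holds. This remains true if only trajectories with zero disturbance are admitted in Definitions~\ref{def:secure} and \ref{def:det}.
\item If there is a secure estimator of order $\nu$, then (D) and (O$_\nu$) hold. Conversely, under Assumption~\ref{as:reg}, (D) and (O$_\nu$) imply that there is a secure estimator of order $\nu+n+N+2$. Both implications remain true if all pairs $(\beta,\gamma)$ are required to be exponential. \hfill$\Box$
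\end{enumerate}
\end{thm}

Part (i) combines the splitting argument of the linear theory \cite{fawzi,chong15} with a full-information estimator, in the spirit of \cite{knufer23}. That estimator stores all past data. Part (ii) is the main result. Under Assumption~\ref{as:reg} and (D), it shows that security costs at most $n+N+2$ real states more than estimation from the hardest \emph{known} set of $N-M$ sensors.

We now compare these conditions with condition (ii) of \cite[Thm.~1]{csh}, which reads as follows.
\begin{itemize}
\item[(H)] $N>2M$, and for every $\cJ$ with $\#(\cJ)\ge N-2M$ there is an equation $\dot\xi=\hat f_\cJ(\xi,y_\cJ,w)$ on $\R^n$ whose solution satisfies
\begin{equation}\label{eq:H}
|x(t)-\xi(t)|\le\hat\beta(|x(0)-\xi(0)|,t)+\hat\gamma(\|a_\cJ\|_t)
\end{equation}
for all $x(0),\xi(0)\in\R^n$, $w$ and $a_\cJ$, when $d=0$ and $v=0$.
\end{itemize}
Here $(\hat\beta,\hat\gamma)\in\KL\times\Kinf$, and $f$ and $h_i$ are the original maps. A set with an observer is detectable (see Appendix~\ref{app:main}). Hence (H) always implies the disturbance-free form of (D) in Theorem~\ref{thm:main}(i). In the following two cases it also implies the hypotheses of part (ii).

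\begin{prop}\label{prop:H}
Let (H) hold. Suppose that Assumption~\ref{as:reg}(b) holds, or that Assumption~\ref{as:reg}(a) holds and $(\hat\beta,\hat\gamma)$ is exponential. Then every set of at least $N-2M$ sensors is detectable and has an observer of order $n$. In the second case, these observers are the equations in (H), and all pairs are exponential. \hfill$\Box$
\end{prop}

The converse is false, even for scalar linear dynamics.

\begin{prop}\label{prop:example}
Let $N=3$, $M=1$, $\cX=\R$ and
\[
\dot x=x+d,\qquad h_i(x)=\big(|x-i|,\ i\,g(x/i-1)\big)\in\R^2,
\]
where $g(s)=s-\sat_1(2s)$. Then Assumption~\ref{as:reg}(a), (D) and (O$_1$) hold with exponential pairs, so there is a secure estimator of finite order. However, no single sensor admits an equation as in (H). \hfill$\Box$
\end{prop}

\section{Algorithm}\label{sec:algo}
The algorithm of \cite{csh} checks one observer against others. We check the estimate against the model instead. If the estimate follows the model up to a small correction and fits some $N-M$ sensors, then it fits $N-2M$ attack-free sensors, and (D) forces it towards the true state. This test does not depend on which observer produced the estimate, so the observers can be tried one after another.

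Call $\cS_1,\dots,\cS_K$ a \emph{covering list} if every set of $M$ sensors is disjoint from some $\cS_j$. The sets of $N-M$ sensors form such a list. If $N>2M$, there is also one that consists of
\begin{equation}\label{eq:K}
K=\binom{\lceil N/2\rceil}{M}
\end{equation}
sets of $N-2M$ sensors. To obtain it, split the sensors into $\lceil N/2\rceil$ blocks of size at most two, and for each choice of $M$ blocks take $N-2M$ sensors outside them. This is an instance of the set-cover idea of \cite{lu}.

Suppose that each $\cS_j$ has an observer. The design parameters are contractions $\varphi$ and $\psi$, a function $\Gamma\in\Kinf$, and a number $\varepsilon\ge0$. Start with $\hat x(0)=\hat x_0$, $\theta_0=\varepsilon$ and $\mu_{i,0}=0$, and start the observer for $\cS_1$ with guess $\hat x_0$. Let $\xi$ denote the output of the observer that is running. On $[k,k+1)$, $k=0,1,\dots$, the estimate obeys
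\begin{equation}\label{eq:flow}
\dot{\hat x}=f(\hat x,w)+u,\qquad u=\sat_{\theta_k}\big((L+1)(\xi-\hat x)\big).
\end{equation}
Each sensor has a residual $r_i$ and a score $\mu_i$, given by
\begin{equation}\label{eq:score}
\begin{aligned}
r_i&=|y_i-h_i(\hat x,w)|\vee\dist(\hat x,\cX),\\
\mu_{i,k+1}&=\varphi\big(\mu_{i,k}\vee\|r_i\|_{[k,k+1]}\big).
\end{aligned}
\end{equation}
Let $m_k$ be the $(M+1)$-th largest of $\mu_{1,k},\dots,\mu_{N,k}$. At each time $k\ge1$, set $\theta_k^-=\psi(\theta_{k-1})\vee\varepsilon$ and
\begin{equation}\label{eq:jump}
\theta_k=\begin{cases}\theta_k^-,&m_k\le\theta_k^-,\\ \Gamma(m_k),&m_k>\theta_k^-.\end{cases}
\end{equation}
In the second case a \emph{switch} occurs: the running observer is discarded, and the next one in the list, in cyclic order, is started with guess $\hat x(k)$. The estimate $\hat x$ is never reset.

By \eqref{eq:lip}, the solution of \eqref{eq:flow} cannot escape in finite time. Besides the observer, the real states are $\hat x$, one running supremum per sensor, the threshold $\theta$ and a clock. Their number is $n+N+2$. We write $\tilde x=x-\hat x$ and $\eta_t=\|d\|_t\vee\|v\|_t$.

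\begin{thm}\label{thm:algo}
Let Assumptions~\ref{as:attack} and \ref{as:reg} and condition (D) hold, and let each set of a covering list of length $K$ have an observer of finite order. There are contractions $\varphi,\psi$ and functions $\Gamma,\Psi,\rho\in\Kinf$ for which algorithm \eqref{eq:flow}--\eqref{eq:jump} has the properties below, for every $\varepsilon\ge0$. These functions are determined by the plant and by common pairs $(\beta,\gamma)$ for (D) and for the observers, and do not otherwise depend on the list.
\begin{enumerate}[(i)]
\item There is a pair $(\tilde\beta,\tilde\gamma)\in\KL\times\Kinf$ such that, for all trajectories, guesses, noises, attacks and times,
\begin{equation}\label{eq:bound}
|\tilde x(t)|\le\tilde\beta(|\tilde x(0)|,t)\vee\tilde\gamma(\eta_t\vee\varepsilon).
\end{equation}
In particular, the algorithm with $\varepsilon=0$ is secure.
\item Suppose that the trajectory is defined on $[0,\infty)$ and $\rho(\eta_t)\le\varepsilon$ for all $t$. Then there are finitely many switches, and
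\[
\limsup_{t\to\infty}|\tilde x(t)|\le\Psi(\varepsilon).
\]
If $\varepsilon>0$, the number of switches is at most $K+\min\{k\ge0:\psi^k(|\tilde x(0)|)\le\varepsilon\}$.
\item If the pairs for (D) and for the observers are exponential, then the five functions are linear, and
\begin{equation}\label{eq:exp}
|\tilde x(t)|\le c^K\big(e^{-\lambda t}|\tilde x(0)|\vee\eta_t\vee\varepsilon\big)
\end{equation}
with constants $c,\lambda>0$ independent of $K$. \hfill$\Box$
\end{enumerate}
\end{thm}

Several ingredients have precedents. Cycling through candidates until a test is passed goes back to switching adaptive control \cite{fu}, and is used against sensor attacks in \cite{an,kim19}. Raising and lowering a threshold to obtain ISS resembles the zooming of \cite{liberzon}, and corrections with a varying saturation level appear in \cite{alessandri}. The difficulty here is that the bounds are nonlinear, the error and noise levels are unknown, and the attacker can cause switches that amplify the error. The proof shows that, among any $K+1$ consecutive switches, one occurs with the threshold below a level set by the initial error and the noise alone. This stops the amplification from accumulating.

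The growth of \eqref{eq:bound} and \eqref{eq:exp} with $K$ is not forced by the weak hypotheses. It can be removed at the cost of memory.

\begin{prop}\label{prop:parallel}
Under the hypotheses of Theorem~\ref{thm:algo}, with observers of order $\nu$, there is a secure estimator of order $K(\nu+n+N)+n+1$ whose pair in \eqref{eq:iss} does not depend on $K$. \hfill$\Box$
\end{prop}

\section{Case study: Slope-restricted nonlinearities}\label{sec:case}
When the observers consist of the model plus an output injection, the separate state $\xi$ can be dropped. We show this for the class in \cite[Sec.~VI]{csh}, with noise added:
\begin{equation}\label{eq:lure}
\begin{aligned}
\dot x&=Ax+\phi(Hx+w)+d,\\
y&=Hx+w+v+a.
\end{aligned}
\end{equation}
Here $\cX=\R^N$, the sensors are scalar, and $\phi$ acts componentwise with bounded slopes. The circle-criterion observers used in \cite{csh} can be written as $\dot\xi=A\xi+\phi(H\xi+w)+\kappa_\cJ(\xi,y_\cJ,w)$, where
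\[
\kappa_\cJ=\phi(H\xi+w+E_\cJ o)-\phi(H\xi+w)+F_\cJ o
\]
and $o=y_\cJ-H_\cJ\xi-w_\cJ$. A linear matrix inequality for designing the matrices $E_\cJ$ and $F_\cJ$ is given in \cite[Prop.~1]{csh}.

\begin{prop}\label{prop:lure}
Consider \eqref{eq:lure} under Assumption~\ref{as:attack}, and suppose that these observers satisfy (H) with an exponential pair. Take the list \eqref{eq:K}, and replace the correction in \eqref{eq:flow} by
\[
u=\sat_{\theta_k}\big(\kappa_{\cS}(\hat x,y_{\cS},w)\big),
\]
where $\cS$ is the current set of the list. The resulting estimator has order $2N+2$, and it satisfies conclusions (i)--(iii) of Theorem~\ref{thm:algo} for suitable linear $\varphi$, $\psi$ and $\Gamma$. \hfill$\Box$
\end{prop}

\section{Application: Voltage monitoring in a power distribution network}\label{sec:app}
In \cite[Sec.~VII]{csh}, a feeder with $N$ droop-controlled inverters is written in the form \eqref{eq:lure}. The state collects the generated reactive powers. The voltage $V_i$ of customer $i$ satisfies $V_i^2=\bar V^2-H_ix-w_i$, where $\bar V$ is the set point. The estimate $\hat V_i^2=\bar V^2-H_i\hat x-w_i$ has error $|H_i\tilde x|$. Under the hypotheses of Proposition~\ref{prop:lure}, without noise and with $\varepsilon=0$, it therefore converges exponentially, and the switching stops. If the noise and the disturbance are bounded by a known $\bar\eta$, the choice $\varepsilon=\rho(\bar\eta)$ gives
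\[
\limsup_{t\to\infty}|V_i(t)^2-\hat V_i(t)^2|\le|H_i|\,\Psi(\rho(\bar\eta)).
\]

For $N=20$ and $M=3$, the bank of \cite{csh} has $39\,900$ observers and $798\,000$ states. The estimator of Proposition~\ref{prop:lure} has $42$ real states and stores $120$ pairs of gain matrices. This comparison concerns size only, since the worst-case transient bound \eqref{eq:exp} is much larger than that of the bank.

\section{Conclusions and future work}\label{sec:conc}
We characterized the existence of a secure estimator for nonlinear systems with a fixed set of attacked sensors. Under Assumption~\ref{as:reg}, we also characterized the existence of one of finite order, and showed that one running observer and $n+N+2$ further real states suffice. We have not shown that one observer suffices under (H) outside the two cases of Proposition~\ref{prop:H}. Other open questions are whether the factor $c^K$ in \eqref{eq:exp} can be avoided with comparable memory, and how to treat an attacker that moves between sensors.

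\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Necessity of (D).} Take a secure estimator with pair $(\beta,\gamma)$, and a set $\cP$ of $(N-2M)\vee0$ sensors. Partition its complement into sets $\cI$ and $\bar\cI$ of at most $M$ elements each. Given trajectories $(x,w,d)$ and $(\bar x,w,\bar d)$, run the estimator with $\hat x_0=x(0)$ and
\[
y_i=\begin{cases}h_i(x,w),&i\in\cP\cup\bar\cI,\\ h_i(\bar x,w),&i\in\cI.\end{cases}
\]
These data arise from $x$ with no noise and an attack on $\cI$. They also arise from $\bar x$ with an attack on $\bar\cI$ and noise $h_i(x,w)-h_i(\bar x,w)$ on the sensors $i\in\cP$. Applying \eqref{eq:iss} to both and adding gives \eqref{eq:det} with the pair $(2\beta,2\gamma)$. The same argument, with the data $y_\cP=h_\cP(x,w)$, shows that any set $\cP$ with an observer is detectable.

\textbf{Necessity of (O$_\nu$).} Given a set $\cS$ of $N-M$ sensors, feed the secure estimator with $y_\cS$ and with $y_i=0$ for $i\notin\cS$. This amounts to an attack on $M$ sensors. The result is therefore an observer for $\cS$, with the same order and the same pair.

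\textbf{Sufficiency in (i).} Let $(\beta,\gamma)$ be a common pair for the sets in (D), and fix $t$. An \emph{explanation} consists of a trajectory $(\bar x,w,\bar d)$ on $[0,t]$ and a set $\cS$ of $N-M$ sensors. Its cost is
\[
J=\beta(2|\bar x(0)-\hat x_0|,t)\vee\gamma\big(2\|\bar d\|_t\vee2\|y_\cS-h_\cS(\bar x,w)\|_t\big).
\]
The sets of two explanations share at least $N-2M$ sensors. By \eqref{eq:det} and the triangle inequality, explanations with costs $J$ and $J'$ therefore have end points at distance at most $J\vee J'$.

Let $J^*$ be the infimum of the costs. If $J^*>0$, let $\hat x(t)$ be the end point of an explanation with cost at most $2J^*$. If $J^*=0$, the end points along a minimizing sequence form a Cauchy sequence, and we let $\hat x(t)$ be its limit. The true trajectory, with $N-M$ attack-free sensors, is an explanation. In both cases it follows that
\[
|x(t)-\hat x(t)|\le2\beta(2|x(0)-\hat x_0|,t)\vee2\gamma(2\eta_t).
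\]
None of the arguments above changes if only trajectories with zero disturbance are admitted.

\textbf{Sufficiency in (ii).} Apply parts (i) and (iii) of Theorem~\ref{thm:algo}, which is proved independently below, with $\varepsilon=0$ and the list of all sets of $N-M$ sensors.

\subsection{Proof of Proposition \ref{prop:H}}
It is enough to construct the observers, since a set with an observer is detectable. Fix $\cJ$, let $a_\cJ=0$, and let $\eta$ bound $|d|$ and $|v|$ on the time interval considered. Drive the equation in (H) by $y_\cJ$, and put $D=|x-\xi|$.

Let $x^s$ be the undisturbed solution of the original system with $x^s(s)=x(s)$. Gronwall's inequality gives
\[
|x^s(s+\tau)-x(s+\tau)|\le\eta e^{L\tau}.
\]
In case (b), we take for $L\ge1$ a Lipschitz constant of the original maps on the ball of radius $R+1$, and the bound holds as long as $\eta e^{L\tau}\le1$. On $[s,s+\tau]$, the signal $y_\cJ$ is thus the output of $x^s$ up to an error of at most $(L+1)\eta e^{L\tau}$. By \eqref{eq:H},
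\begin{equation}\label{eq:window}
D(s+\tau)\le\hat\beta(D(s),\tau)+\gamma_1(\eta e^{L\tau}),
\end{equation}
where $\gamma_1(r)=r+\hat\gamma((L+1)r)$.

\textbf{Case (a).} Take $\xi(0)=\hat x_0$, and choose $T>0$ with $\hat\beta(r,T)\le r/2$ for all $r$. Iterating \eqref{eq:window} gives $D(kT)\le2^{-k}D(0)+2\gamma_1(\eta e^{LT})$. One more application, with $\tau\le T$, gives \eqref{eq:iss} with an exponential pair.

\textbf{Case (b).} Take $\xi(0)=\sat_R\hat x_0$, and use $\sat_R\xi$ as the output. Then $D(0)\le\min\{|x(0)-\hat x_0|,2R\}$, and the output error is at most $\min\{D,2R\}$. The solutions $x^s$ exist for a time independent of $s$, so \eqref{eq:H} excludes finite escape of $\xi$, whatever the value of $\eta$.

For $j\ge0$, put $R_j=2^{1-j}R$ and $\bar R_j=\hat\beta(R_j,0)+R_j$. Choose $T_j\ge1$ with $\hat\beta(R_j,T_j)\le R_j/4$. Then choose positive numbers $\zeta_j$ decreasing to zero, with $\zeta_je^{LT_j}\le1$ and $\gamma_1(\zeta_je^{LT_j})\le R_j/4$.

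Suppose that $\eta\le\zeta_j$. If $D(s)\le R_j$, then \eqref{eq:window} gives $D\le\bar R_j$ on $[s,s+T_j]$ and $D(s+T_j)\le R_{j+1}$. By iteration, $D(t)\le\bar R_j$ whenever $D(0)\le R_j$ or $t\ge T_0+\dots+T_{j-1}$.

For $\eta\le\zeta_0$, let $j_1$, $j_2$ and $j_3$ be the largest indices $j$ such that $\eta\le\zeta_j$, $D(0)\le R_j$ and $t\ge T_0+\dots+T_{j-1}$, respectively. We allow $j=\infty$, with $\bar R_\infty=0$. Taking $j=\min\{j_1,j_2\vee j_3\}$ gives
\[
D(t)\le\bar R_{j_1}\vee(\bar R_{j_2}\bar R_{j_3})^{1/2}.
\]
The quantities $\bar R_{j_1}$ and $\bar R_{j_2}$ are bounded nondecreasing functions of $\eta$ and $D(0)$ that tend to zero at zero, so they have $\Kinf$ majorants. The quantity $\bar R_{j_3}$ decreases to zero as $t\to\infty$. This gives \eqref{eq:iss} for $\eta\le\zeta_0$. Enlarging $\gamma$ so that $\gamma(\zeta_0)\ge2R$ covers $\eta>\zeta_0$.

\subsection{Proof of Proposition \ref{prop:example}}
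The function $g$ is odd and $1$-Lipschitz, and $|g(s)|=\dist(s,\{-1,0,1\})$. Hence Assumption~\ref{as:reg}(a) holds with $L=2$, and $h_i(0)=h_i(2i)$. We first show that
\begin{equation}\label{eq:loop}
\dist\big(|x-\bar x|,\{0,2i\}\big)\le3|h_i(x)-h_i(\bar x)|.
\end{equation}
Put $s=x/i-1$, $\bar s=\bar x/i-1$ and $\Delta=|h_i(x)-h_i(\bar x)|/i$. If $s\bar s\ge0$, then $|s-\bar s|\le\Delta$. Otherwise $|s+\bar s|\le\Delta$, so $|g(s)+g(\bar s)|\le\Delta$. Since also $|g(s)-g(\bar s)|\le\Delta$, we get $|g(s)|\le\Delta$. Thus $s-\bar s=2s-(s+\bar s)$ lies within $3\Delta$ of $\{-2,0,2\}$, which proves \eqref{eq:loop}.

\textbf{Condition (D).} Let $\cP=\{i\}$, let $z$ be as in \eqref{eq:det}, and put $D=|x-\bar x|$. For $t\le1$ we have $D(t)\le e(D(0)+2z)$. Now let $t\ge1$. If $z\ge1/12$, then \eqref{eq:loop} gives $D(t)\le6+3z\le75z$. If $z<1/12$, then by continuity $D$ stays throughout $[0,t]$ in one of the intervals $[0,3z]$ and $[2i-3z,2i+3z]$. In the second we would have $\dot D\ge2-5z>1$ for a unit of time, although the interval has length less than $1$. Hence $D(t)\le3z$. This proves \eqref{eq:det} with an exponential pair.

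\textbf{Condition (O$_1$).} Let $\cS=\{i,j\}$ with $i<j$, and put $\Delta=|h_\cS(x)-h_\cS(\bar x)|$. If $|x-\bar x|>3\Delta$, then $|x-\bar x|$ is within $3\Delta$ of both $2i$ and $2j$. In that case $\Delta\ge1/3$ and $|x-\bar x|\le4+3\Delta$. Thus $|x-\bar x|\le15\Delta$ always, and
\[
p(y_\cS)=\inf_{x\in\R}\big\{x+15|y_\cS-h_\cS(x)|\big\}
\]
is a $15$-Lipschitz left inverse of $h_\cS$. For $\dot\xi=-\xi+2p(y_\cS)$ we obtain
\[
\tfrac{d}{dt}(x-\xi)=-(x-\xi)+2(x-p(y_\cS))+d,
\]
where $|x-p(y_\cS)|\le15|v|$ if $a_\cS=0$. This is an observer of order $1$ with an exponential pair.

\textbf{Failure of (H).} Suppose that $\dot\xi=\hat f(\xi,y_i)$ satisfies \eqref{eq:H}. Fix $\tau>0$ and let $\xi(0)=2i$. On $[0,\tau]$, apply $y_i=h_i(2ie^t)$. This is the exact output of the solution starting at $2i$, so \eqref{eq:H} forces $\xi(t)=2ie^t$. Next apply $y_i=h_i(0)$ until $\xi$ first returns to $2i$, which happens by \eqref{eq:H} for the zero solution. Repeat these two phases forever, so that $\xi\ge2i$ at all times.

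Since $h_i(0)=h_i(2i)$, the whole signal is the output of $x\equiv0$ with $|a_i|\le4i(e^\tau-1)$. Letting $t\to\infty$ in \eqref{eq:H} gives $2i\le\hat\gamma(4i(e^\tau-1))$, which is false for small $\tau$.

\subsection{Proof of Theorem \ref{thm:algo}}
Fix a horizon $T$, and let $\eta=\eta_T$. All time intervals below are truncated at $T$. For part (ii) we take $T=\infty$.

The first lemma says that small corrections and small residuals certify a small error. It is a fading-memory form of detectability, related to the time-discounted estimates of \cite{knufer20}.

\begin{lem}\label{lem:sound}
There are a contraction $\varphi\ge\id/2$ and a function $\chi\in\Kinf$ with the following property. Let $\dot{\hat x}=f(\hat x,w)+u$ for some signal $u$, and let $\cP$ be an attack-free set of $(N-2M)\vee0$ sensors. Put
\[
q=|d|\vee|v|\vee|u|\vee\dist(\hat x,\cX)\vee|r_\cP|.
\]
If $|\tilde x(0)|\le Q$ and $\|q\|_{[l,l+1]}\le\varphi^l(Q)$ for $l=0,\dots,k-1$, then $|\tilde x(k)|\le\chi(\varphi^k(Q))$. If the pairs in (D) are exponential, then $\varphi$ and $\chi$ are linear. \hfill$\Box$
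\end{lem}

\emph{Proof.} We first find a pair $(\beta_0,\gamma_0)$ such that
\begin{equation}\label{eq:pseudo}
|\tilde x(t)|\le\beta_0(|\tilde x(s)|,t-s)\vee\gamma_0(\|q\|_{[s,t]}),\quad s\le t.
\end{equation}
Let $s<t$ and $z=\|q\|_{[s,t]}$. Then $|h_\cP(x,w)-h_\cP(\hat x,w)|\le2z$ almost everywhere on $[s,t]$. In case (a), $(\hat x,w,u)$ is a trajectory, and \eqref{eq:pseudo} follows from \eqref{eq:det}.

In case (b), we have $|\hat x|\le R+z$ on $[s,t]$. Hence $\bar x=R\hat x/(R+z)$ stays in $\cX$ and satisfies $|\bar x-\hat x|\le z$. It is a trajectory with disturbance
\[
\bar d=\frac{R}{R+z}\big(f(\hat x,w)+u\big)-f(\bar x,w),
\]
and $|\bar d|\le(L+1+\sup|f|/R)z$. Moreover, $|h_\cP(x,w)-h_\cP(\bar x,w)|\le(L+2)z$. With $C=L+2+\sup|f|/R$, \eqref{eq:det} gives
\[
|\tilde x(t)|\le z+\big[\beta(|\tilde x(s)|+z,t-s)\vee\gamma(Cz)\big].
\]
Since $\beta(r+z,\tau)\le\beta(2r,\tau)\vee\beta(2z,0)$, this yields \eqref{eq:pseudo}. In both cases we enlarge the pair so that $\beta_0(r,0)\ge r$ and $\gamma_0(r)\ge r$. It can be taken exponential if the pairs in (D) are.

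For $j\in\mathbb Z$, choose $T_j\ge1$ with $\beta_0(\gamma_0(2^{j+3}),T_j)\le\gamma_0(2^j)$. Let $\Lambda:\R\to\R$ be continuous, with slope $T_j\vee T_{j+1}$ on $[j,j+1]$. Define $\varphi(0)=0$ and
\[
\log_2\varphi(r)=\Lambda^{-1}\big(\Lambda(\log_2r)-1\big),\quad r>0.
\]
Then $\varphi$ is a contraction and $\varphi\ge\id/2$. If $r\in[2^j,2^{j+1}]$ and $\varphi^l(r)\le r/2$, then $l\ge\Lambda(\log_2r)-\Lambda(\log_2r-1)\ge T_j$. Therefore
\begin{equation}\label{eq:slow}
\varphi^l(r)\le r/2\ \Longrightarrow\ \beta_0(\gamma_0(4r),l)\le\gamma_0(r).
\end{equation}

The case $Q=0$ follows from \eqref{eq:pseudo}, so let $Q>0$ and $Q_l=\varphi^l(Q)$. Put $l_0=0$, and let $l_{j+1}$ be the first index $l$ with $Q_l\le Q_{l_j}/2$. As $\varphi\ge\id/2$, we have $Q_{l_{j+1}}\ge Q_{l_j}/4$. We claim that $|\tilde x(l_j)|\le\gamma_0(4Q_{l_j})$ whenever $l_j\le k$. This holds for $j=0$. If it holds for $j$ and $l_{j+1}\le k$, then \eqref{eq:pseudo} and \eqref{eq:slow} give
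\[
|\tilde x(l_{j+1})|\le\gamma_0(Q_{l_j})\le\gamma_0(4Q_{l_{j+1}}).
\]
Finally, take $j$ with $l_j\le k<l_{j+1}$. Then $Q_{l_j}\le2Q_k$, and \eqref{eq:pseudo} proves the lemma with $\chi(r)=\beta_0(\gamma_0(8r),0)$. In the exponential case $T_j$ can be taken constant, and then $\varphi$ and $\chi$ are linear. \hfill$\blacksquare$

The second lemma says that an attack-free observer produces small corrections and small residuals.

\begin{lem}\label{lem:track}
There are a contraction $\psi_1$ and functions $\Gamma_1,\rho\in\Kinf$, with $\Gamma_1,\rho\ge\id$, such that the following holds. Let the observer for an attack-free set of the list be started at an integer time $s$ with guess $\hat x(s)$. Let $\hat x$ then follow \eqref{eq:flow} without saturation or switches. For all $i\notin\cI$ and all integers $k\ge s$,
\[
\big\||u|\vee r_i\big\|_{[k,k+1]}\le\psi_1^{k-s}\big(\Gamma_1(|\tilde x(s)|)\big)\vee\rho(\eta).
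\]
If the observers have exponential pairs, then the three functions are linear. \hfill$\Box$
\end{lem}

\emph{Proof.} By \eqref{eq:lip}, almost everywhere,
\[
\tfrac{d}{dt}|\tilde x|\le-|\tilde x|+(L+1)|x-\xi|+\eta.
\]
Let $(\beta,\gamma)$ be a common pair for the observers, and let $r=|\tilde x(s)|$. We integrate, use \eqref{eq:iss}, and split the integral at its midpoint to obtain
\begin{align*}
|\tilde x(s+\tau)|\le{}&e^{-\tau}r+\eta+(L+1)\gamma(\eta)\\
&+(L+1)\big(e^{-\tau/2}\beta(r,0)+\beta(r,\tau/2)\big).
\end{align*}
Also $|u|\le(L+1)(|x-\xi|+|\tilde x|)$, and $r_i\le L|\tilde x|+\eta$ for $i\notin\cI$. Hence $|u|\vee r_i\le\beta_1(r,\tau)\vee\rho(\eta)$ at almost every time $s+\tau$, for some pair $(\beta_1,\rho)$ with $\rho\ge\id$. Write $\beta_1(r,\tau)\le\alpha_1(\alpha_2(r)e^{-\tau})$ as in Section~\ref{sec:prelim}, and take
\[
\psi_1(r)=\alpha_1\big(\alpha_1^{-1}(r)/e\big),\qquad\Gamma_1=\id\vee(\alpha_1\circ\alpha_2).
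\]
In the exponential case, $\rho$ is linear and $\beta_1(r,\tau)=cre^{-\lambda\tau}$ with $c\ge1$. We then take $\psi_1(r)=e^{-\lambda}r$ and $\Gamma_1(r)=cr$. \hfill$\blacksquare$

\textbf{Choice of the functions.} With the functions of the two lemmas, define
\begin{equation}\label{eq:design}
\begin{aligned}
\Psi(r)&=Le^L(\chi(r)+2r)+r,\\
\psi&=\varphi\vee\psi_1\vee(\Psi^{-1}\circ\varphi\circ\Psi),\\
\Gamma&=\Psi\vee(\Gamma_1\circ\chi),\qquad G=\Gamma\circ\Psi.
\end{aligned}
\end{equation}
Then $\psi$ is a contraction, $\varphi\circ\Psi\le\Psi\circ\psi$, and $\psi^{-1}\le2\,\id\le\Gamma$. For the analysis, put $\theta_0^-=\varepsilon$ and
\begin{align*}
b_k&=\psi^k(|\tilde x(0)|)\vee\rho(\eta),&\delta&=\varepsilon\vee\rho(\eta),\\
\Theta_k^-&=\theta_k^-\vee b_k,&\Theta_k&=\theta_k\vee b_k.
\end{align*}
By \eqref{eq:jump}, $\theta_k\ge\theta_k^-\vee m_k$, the threshold does not increase between switches, and
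\begin{equation}\label{eq:decay}
\Theta_{k+1}^-=\psi(\Theta_k)\vee\delta.
\end{equation}
Since at most $M$ sensors are attacked,
\begin{equation}\label{eq:order}
m_k\le\max_{i\notin\cI}\mu_{i,k}.
\end{equation}

\textbf{Step 1: a bound on the error.} At least $N-M\ge1$ sensors satisfy $\mu_{i,k}\le m_k$, and at least $N-2M$ of them are attack-free. For every sensor with $\mu_{i,k}\le m_k$ and every $l<k$, \eqref{eq:score} gives
\[
\varphi^{k-l}(\|r_i\|_{[l,l+1]})\le m_k.
\]
The same bound holds with $\dist(\hat x,\cX)$ in place of $r_i$. Moreover, $|u|\le\theta_l$ on $[l,l+1)$, and $\varphi^{k-l}(\theta_l)\le\theta_k^-$ because $\psi\ge\varphi$. Finally, $\varphi^k(|\tilde x(0)|)\vee\eta\le b_k$. Lemma~\ref{lem:sound} therefore applies with $Q=\varphi^{-k}(\Theta_k^-\vee m_k)$, and gives
\begin{equation}\label{eq:tick}
|\tilde x(k)|\le\chi(\Theta_k^-\vee m_k)\le\chi(\Theta_k).
\end{equation}
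By \eqref{eq:lip} and Gronwall's inequality, $|\tilde x|\le e^L(|\tilde x(k)|+\theta_k+\eta)$ on $[k,k+1]$. Since $r_i\le L|\tilde x|+\eta$ for $i\notin\cI$, we obtain
\begin{equation}\label{eq:between}
\max_{[k,k+1]}|\tilde x|\vee\|r_i\|_{[k,k+1]}\le\Psi(\Theta_k),\quad i\notin\cI.
\end{equation}

\textbf{Step 2: the effect of a switch.} We claim that
\begin{equation}\label{eq:clean}
\mu_{i,k}\le\Psi(\Theta_k^-),\quad i\notin\cI.
\end{equation}
This holds for $k=0$. If it holds for $k$, then \eqref{eq:score}, \eqref{eq:between} and \eqref{eq:decay} give
\[
\mu_{i,k+1}\le\varphi(\Psi(\Theta_k))\le\Psi(\psi(\Theta_k))\le\Psi(\Theta_{k+1}^-).
\]
By \eqref{eq:order}, it follows that $m_k\le\Psi(\Theta_k^-)$. Hence
\begin{equation}\label{eq:growth}
\Theta_k\le G(\Theta_k^-)\ \text{at a switch},\quad\Theta_k=\Theta_k^-\ \text{otherwise}.
\end{equation}

\textbf{Step 3: low switches.} Call a switch at time $k$ \emph{low} if $\theta_k^-<b_k$. We show that any $K+1$ consecutive switches include a low one.

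One of the first $K$ of them, say at time $s$, starts the observer for an attack-free set. Let $s'$ be the time of the next switch, and suppose that neither is low. Then $m_s>\theta_s^-=\Theta_s^-$ and $\theta_s=\Gamma(m_s)$. By \eqref{eq:design}, \eqref{eq:tick} and \eqref{eq:clean},
\[
\Gamma_1(|\tilde x(s)|)\le\theta_s,\qquad\mu_{i,s}\le\theta_s\quad(i\notin\cI).
\]
For $s\le k<s'$, we have $\theta_k\ge\psi_1^{k-s}(\theta_s)$ and $\theta_k\ge\theta_{s'}^-\ge b_{s'}\ge\rho(\eta)$. The bound in Lemma~\ref{lem:track} is therefore at most $\theta_k$. Thus the unsaturated solution also solves \eqref{eq:flow} on $[s,s']$, and by uniqueness it is the actual estimate.

In particular, $\|r_i\|_{[k,k+1]}\le\theta_k$ for $i\notin\cI$ and $s\le k<s'$. Induction on $k$ now gives $\mu_{i,k+1}\le\varphi(\theta_k)\le\theta_{k+1}^-$ for these $i$ and $k$. By \eqref{eq:order}, $m_{s'}\le\theta_{s'}^-$, which contradicts the switch at $s'$.

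\textbf{Step 4: parts (i) and (iii).} Fix $k$. Let $s$ be the time of the last low switch up to time $k$, or $s=0$ if there is none. In both cases,
\[
\Theta_s^-\le\psi^s(|\tilde x(0)|)\vee\delta.
\]
By Step 3, there are at most $K+1$ switches in $[s,k]$. Increasing functions distribute over maxima, and $\psi\le\id\le G$. Hence \eqref{eq:decay} and \eqref{eq:growth} give
\begin{equation}\label{eq:word}
\Theta_k\le W(|\tilde x(0)|)\vee G^{K+1}(\delta),
\end{equation}
where $W$ is a composition, in some order, of $k$ copies of $\psi$ and at most $K+1$ copies of $G$. The copies of $\psi$ form at most $K+2$ blocks, so one block has length at least $k/(K+2)$. It follows that
\[
\Psi\circ W\le B_k:=\Psi\circ G^{K+1}\circ\psi^{\lceil k/(K+2)\rceil}\circ G^{K+1}.
\]
The functions $B_k\in\Kinf$ decrease pointwise to zero. Define $\tilde\beta(\cdot,0)=B_0$ and $\tilde\beta(\cdot,k+1)=B_k$, interpolate linearly in time, and put $\tilde\gamma=\Psi\circ G^{K+1}\circ\rho$. Then \eqref{eq:between} and \eqref{eq:word}, with $T=t$ and $k=\lfloor t\rfloor$, prove \eqref{eq:bound}.

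In the exponential case, all the functions in \eqref{eq:design} are linear, so they commute. Then $W\le G^{K+1}\circ\psi^k$, which gives \eqref{eq:exp} with $e^{-\lambda}=\psi(1)$.

\textbf{Step 5: part (ii).} Now $\theta_k^-\ge\varepsilon\ge\rho(\eta)$. A switch at time $k$ can therefore be low only if
\[
c_k:=\psi^{-k}(\theta_k^-)<|\tilde x(0)|.
\]
We have $c_{k+1}\ge\psi^{-k}(\theta_k)\ge c_k$. At a switch, $\theta_k\ge\psi^{-1}(m_k)>\psi^{-1}(\theta_k^-)$, so $c_{k+1}>\psi^{-1}(c_k)\ge0$. If there were infinitely many switches, then $c_k$ would tend to infinity. Only finitely many switches would then be low, contrary to Step 3.

After the last switch, $\Theta_{k+1}=\psi(\Theta_k)\vee\varepsilon$. Thus $\Theta_k\to\varepsilon$, and \eqref{eq:between} gives the ultimate bound.

Finally, let $\varepsilon>0$, and let $k_0$ be the first $k\ge0$ with $\psi^k(|\tilde x(0)|)\le\varepsilon$. No switch at a time $k\ge k_0$ is low, so there are at most $K$ such switches. There are at most $k_0$ earlier ones.

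\subsection{Proof of Proposition \ref{prop:parallel}}
Run all $K$ observers from the guess $\hat x_0$. Give the $j$-th observer its own unsaturated copy $\hat x^j$ of \eqref{eq:flow}, with correction $u^j$ and $\hat x^j(0)=\hat x_0$. Give it also its own scores \eqref{eq:score}, computed from $r_i^j\vee|u^j|$ in place of $r_i$, and let $m_k^j$ be the $(M+1)$-th largest of them. At time $k$, set $\hat x(k)=\hat x^j(k)$ for an index $j$ that minimizes $m_k^j$. On $[k,k+1)$, let $\dot{\hat x}=f(\hat x,w)$. Counting the clock, this estimator has the stated order.

Put $p_k=\psi^k(\Gamma_1(|\tilde x(0)|))\vee\rho(\eta)$, so that $\varphi(p_k)\le p_{k+1}$. For an attack-free set $\cS_j$, Lemma~\ref{lem:track} and induction bound the scores of all attack-free sensors at time $k$ by $p_k$. By \eqref{eq:order}, $\min_jm_k^j\le p_k$. As in Step 1, Lemma~\ref{lem:sound} applies to the selected copy with $Q=\varphi^{-k}(p_k)$, and gives $|\tilde x(k)|\le\chi(p_k)$. Gronwall's inequality then gives $|\tilde x|\le\Psi(p_k)$ on $[k,k+1)$. After interpolation as in Step 4, this is a bound of the form \eqref{eq:iss} that does not involve $K$.

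\subsection{Proof of Proposition \ref{prop:lure}}
System \eqref{eq:lure} satisfies Assumption~\ref{as:reg}(a). By Proposition~\ref{prop:H}, (D) holds and the given equations are observers in the sense of Definition~\ref{def:secure}, all with exponential pairs.

The proof of Theorem~\ref{thm:algo} uses the form of the correction only through the bound $|u|\le\theta_k$, uniqueness of solutions, and Lemma~\ref{lem:track}. The first two still hold, since $\kappa_\cS$ is Lipschitz. Without saturation, $\hat x$ is now the observer itself, so $\tilde x$ satisfies \eqref{eq:iss} from the starting time when $\cS$ is attack-free. Since $\phi$ is globally Lipschitz, $|u|\vee r_i\le C(|\tilde x|+\eta)$ for $i\notin\cI$ and some constant $C$. Hence Lemma~\ref{lem:track} holds with linear functions. The real states are $\hat x\in\R^N$, the $N$ scores, the threshold and the clock.

\end{document}
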